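# Variable selection and regression analysis for ferromagnetic graph-structured covariates: pairwise separation suffices for the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariates measured on a network are often strongly dependent. Guarantees for penalized regression, however, rest on eigenvalue or irrepresentable conditions that strong dependence can destroy. We consider $\pm1$ covariates drawn from a ferromagnetic Ising model with nonnegative external fields. The graph, the interaction strengths and the number of hidden vertices are arbitrary and unknown. The only further design condition is that any two of the $p$ covariates disagree with probability at least $\delta/2$. Let $q_*=q\delta^{-6}\log^4(eq/\delta)$. For each fixed $q$-sparse coefficient vector and Gaussian noise of variance $\sigma^2$, we prove that a suitably tuned Lasso has in-sample prediction error $O(\sigma^2q_*\log p/n)$ with high probability, once $n$ exceeds a constant multiple of $q_*\log p$. For fixed $\delta$, this is the usual bound for independent covariates up to a power of $\log q$. At the same sample size, $L_1$ minimization is exact without noise, and thresholding recovers the signs when the nonzero coefficients exceed a constant multiple of $\sigma q_*\sqrt{\log p/n}$. The proof builds a dual certificate from the random-cluster representation of the covariates.

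## 1. Introduction

The theory of the Lasso [Tibshirani (1996)] depends on conditions that limit the dependence among the covariates. Sign consistency essentially requires the irrepresentable condition [Zhao and Yu (2006)]. Fast prediction rates follow from restricted eigenvalue or compatibility conditions [Bickel, Ritov and Tsybakov (2009); van de Geer and Bühlmann (2009)], which random designs can inherit from their covariance matrix [Rudelson and Zhou (2013)]. These conditions involve many covariates at once. Conditions on pairs alone require correlations of order $1/q$, where $q$ is the number of relevant variables [Donoho and Huo (2001)]. Order $1/\log p$ is enough for random supports and signs, given a bound on the operator norm of the design [Candès and Plan (2009)]. For unrestricted designs the Lasso can be slow [Dalalyan, Hebiri and Lederer (2017)], and there are computational barriers to doing better [Zhang, Wainwright and Jordan (2014)].

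The difficulty is most visible when the covariates are vertices of a graph, since neighbors are then expected to be highly correlated. Li and Li (2010) studied the graph-constrained estimator (Grace) in this setting, with a penalty derived from a Markov random field. Their error bound assumes that the eigenvalues of the Gram matrix stay away from zero and infinity, and their selection theorems assume a version of the irrepresentable condition. Later analyses of Laplacian penalties also impose multivariate design conditions [Hebiri and van de Geer (2011); Huang et al. (2011)]. This leaves open whether covariates generated by such a network satisfy any useful condition of this kind.

Some guarantees for ill-conditioned designs are known.

- For Gaussian covariates, Kelner et al. (2020) treated models in which the covariates and the response are jointly walk-summable.
- Kelner et al. (2021) treated Gaussian fields on known graphs of small treewidth. They also showed that every graph of large treewidth carries a Gaussian field on which all preconditioned Lasso programs need many samples.
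- Kelner et al. (2023) allowed a known covariance matrix with a few outlying eigenvalues, and asked for other natural tractable families.
- Positively correlated designs can be favorable when the coefficients are known to be nonnegative [Meinshausen (2013); Slawski and Hein (2013)].

For binary Markov random fields, the elementary eigenvalue bound is exponentially small in the largest weighted degree. It gives nothing useful for hubs or strong interactions.

In this paper the Markov random field is placed on the covariates, which are binary. We show that, for attractive interactions, *it is enough to exclude near-duplicate pairs*. If all pairwise correlations are at most $0.99$, for example, the Lasso needs only $O(q\log^4(eq)\log p)$ observations. This holds on every graph, at every interaction strength, and for coefficients of arbitrary signs. We know of no earlier variable selection guarantee over this class for a polynomial-time method with sample size polynomial in $q$ and $\log p$.

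The proof has two main parts. The first is a maximum principle for interpolation by conditional connection probabilities in the random-cluster model. The second shows that every pairwise separated set of $m$ vertices contains a vertex that is cut off from all the others with probability at least of order $\delta^2/\log^{4/3}m$.

The first part develops ideas of van den Berg, Häggström and Kahn (2006) and Kozma and Nitzan (2024). We recall its elimination and induction scheme from a machine-generated proof, announced in 2026, of a gluing inequality conjectured by Kozma and Nitzan for Bernoulli percolation. We cannot give an exact reference and claim no credit for that scheme. We prove the random-cluster version in full. The second part starts from the four-copy method of Ellis and Monroe (1975).

Section 2 describes the model and the estimator. Section 3 states the design inequality, the error bound and the model selection result. Section 4 compares the assumptions with the standard ones through examples, and Section 5 discusses limitations. The proofs are in the Appendix.

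## 2. Regression analysis for binary covariates generated on a graph

Consider the linear model
$$
y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{2.1}
$$
where $X$ is $n\times p$, $p\ge2$, and $\varepsilon$ is independent of $X$. The vector $\beta$ is nonrandom and vanishes outside a set $S$ of size $q\ge1$. Subscripts $S$ and $S^c$ denote subvectors and sets of columns.

### 2.1. Ferromagnetic covariates

Let $G=(V,E)$ be a finite graph with $\{1,\dots,p\}\subseteq V$, edge weights $J_{uv}\ge0$ and vertex fields $h_u\ge0$. The ferromagnetic Ising model gives $\xi\in\{-1,1\}^V$ probability proportional to
$$
\exp\Big\{-\frac12\sum_{u\sim v}J_{uv}(\xi_u-\xi_v)^2+\sum_uh_u\xi_u\Big\}.\tag{2.2}
$$
The first sum is the Laplacian quadratic form of the graph. The covariate vector is $x=(\xi_1,\dots,\xi_p)^T$, and the remaining vertices are unobserved. One may think of genes that are on or off, with linked genes tending to agree. We write $\Sigma=E(xx^T)$, which is the correlation matrix when $h=0$.

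### 2.2. The estimator

For a nonrandom positive semidefinite matrix $L$, let $\hat\beta$ be any minimizer of
$$
\frac1{2n}\|y-Xb\|_2^2+\lambda_1\|b\|_1+\frac{\lambda_2}2\,b^TLb,\qquad \lambda_1>0,\ \lambda_2\ge0.\tag{2.3}
$$
When $L$ is a graph Laplacian, this is Grace with rescaled tuning parameters. Our main interest is the Lasso, $\lambda_2=0$, which uses no knowledge of the graph. The columns of $X$ keep their $\pm1$ coding and are not centered.

## 3. Error bound and model selection consistency

We use two conditions.

**(A1)** The rows of $X$ are independent copies of the vector $x$ of Section 2.1.

**(A2)** For some $\delta\in(0,1]$, we have $\Sigma_{uv}\le1-\delta$ for all $u\ne v$ in $\{1,\dots,p\}$.

Condition (A2) says that $\Pr(x_u\ne x_v)\ge\delta/2$. It can be checked from the data and places no restriction on hidden vertices. Define
$$
\tau=\frac{\delta^2}{10^4\log^{4/3}(eq/\delta)},\qquad q_*=\frac{q\log^4(eq/\delta)}{\delta^6}.
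$$
Thus $q/\tau^3$ is a constant multiple of $q_*$. We have not optimized numerical constants.

### 3.1. An inequality for the design

**Theorem 3.1.** *Let $x$ be as in Section 2.1.*

(a) *Under* (A2), *for every set $S$ of $q$ covariates and every $v\in\mathbb R^p$,*
$$
\|v_S\|_1\le\Big(1-\frac\tau4\Big)\|v_{S^c}\|_1+3\sqrt{\frac q\tau}\,\sqrt{v^T\Sigma v}.\tag{3.1}
$$

(b) *With or without* (A2), *every covariate $u$ satisfies*
$$
(\Sigma^{-1})_{uu}\le1+\sum_{v\ne u}\frac{\Sigma_{uv}^2}{1-\Sigma_{uv}}.\tag{3.2}
$$

Inequality (3.1) is a robust null space property. The coefficient of $\|v_{S^c}\|_1$ is below one, and neither constant depends on $p$, the graph or the weights. It implies a compatibility condition on the narrow cone $\|v_{S^c}\|_1\le(1+\tau/8)\|v_S\|_1$. Compatibility on the usual wider cones can fail, as Section 4 shows.

Inequality (3.2) bounds each variance inflation factor by pairwise quantities. For a star centered at $u$ with $h=0$, the left side equals $1+\sum_{v\ne u}\Sigma_{uv}^2/(1-\Sigma_{uv}^2)$. Hence, among all these models with given correlations to $u$, the star has the largest variance inflation up to a factor of two.

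### 3.2. Error bound

**Theorem 3.2.** *There is an absolute constant $c_1$ for which the following holds. Assume* (2.1), (A1), (A2) *and $n\ge c_1q_*\log p$. Choose nonrandom tuning parameters with*
$$
\lambda_1\ge\frac{100\,\sigma}{\tau}\sqrt{\frac{\log p}n},\qquad \lambda_2\|L\beta\|_\infty\le\frac{\tau\lambda_1}{32}.\tag{3.3}
$$
*Then, with probability at least $1-1/p$, every minimizer of* (2.3) *satisfies*
$$
\frac1n\|X(\hat\beta-\beta)\|_2^2\le\frac{900\,\lambda_1^2q}\tau,\qquad
\max\big\{\|\hat\beta-\beta\|_\infty,\ \|\hat\beta_{S^c}\|_1\big\}\le\frac{4000\,\lambda_1q}{\tau^2}.\tag{3.4}
$$

The second requirement in (3.3) is void for the Lasso. For $\sigma>0$ and the smallest permitted $\lambda_1$, the two bounds are constant multiples of
$$
\frac{\sigma^2q_*\log p}{n}\qquad\text{and}\qquad\sigma q_*\sqrt{\frac{\log p}n}.
$$
The minimax prediction error for well-conditioned designs is of order $\sigma^2q\log(p/q)/n$ [Raskutti, Wainwright and Yu (2011)]. For fixed $\delta$ and $q\le\sqrt p$, arbitrary ferromagnetic dependence therefore costs at most a factor of order $\log^4(eq)$. For the Lasso, the bounds do not involve the size of $\beta$.

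### 3.3. Model selection consistency

**Theorem 3.3.** *Assume* (2.1), (A1), (A2) *and $n\ge c_1q_*\log p$.*

(a) *Let* (3.3) *hold, put $t=4000\lambda_1q/\tau^2$, and set $\tilde\beta_u=\hat\beta_u1\{|\hat\beta_u|>t\}$. If every nonzero $|\beta_u|$ exceeds $2t$, then $\operatorname{sign}(\tilde\beta)=\operatorname{sign}(\beta)$ with probability at least $1-1/p$.*

(b) *If $\sigma=0$, then with probability at least $1-1/p$, $\beta$ is the unique minimizer of $\|b\|_1$ subject to $Xb=y$.*

These statements are nonasymptotic, so $p$, $q$, $\delta$ and the graph may all change with $n$. They are also unaffected by changing the signs of covariates. They thus cover signed networks that become ferromagnetic, with nonnegative fields, after some vertices are recoded.

## 4. Examples

### 4.1. A regulatory module

Li and Li (2010) simulated modules in which one transcription factor regulates several genes. In a binary version, $x_1$ is a fair sign and $x_j=x_1\zeta_j$ for $j\ge2$. The $\zeta_j$ are independent signs with mean $\rho\in(0,1)$, independent of $x_1$. This is model (2.2) on a star, and (A2) holds with $\delta=1-\rho$. The standard conditions fail here.

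Let $v=e_1-(\rho m)^{-1}\sum_{j=2}^{m+1}e_j$. Then
$$
v^T\Sigma v=\frac{1-\rho^2}{\rho^2m}.
$$
Taking $m=q-1$ shows that the smallest $q$-sparse eigenvalue is $O(1/q)$. This matches, up to logarithms, the lower bound $\tau/(9q)$ implied by (3.1).

Taking $m=p-1$ and $S=\{1\}$ shows that the squared compatibility constant is $O(1/p)$ on every cone $\|v_{S^c}\|_1\le c\|v_S\|_1$ with $c\ge1/\rho$. This includes the customary $c=3$ when $\rho\ge1/3$.

Finally, let $S$ consist of $q$ regulated genes with positive coefficients. Then
$$
\Sigma_{1S}\Sigma_{SS}^{-1}\operatorname{sign}(\beta_S)=\frac{q\rho}{1+(q-1)\rho^2}.
$$
This exceeds one when $q>1+1/\rho$, so the irrepresentable condition fails.

### 4.2. The role of the two conditions

Some dependence on $\delta$ is necessary. If $\Pr(x_1\ne x_2)=\delta/2$, the coefficient vectors $e_1$ and $e_2$ produce identical data with probability at least $1-n\delta/2$.

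The sign condition on the weights cannot be dropped either. Give $x\in\{-1,1\}^4$ probability proportional to $\exp\{-M(x_1+x_2-x_3-x_4)^2\}$. This is an Ising model with two negative weights. As $M\to\infty$, all correlations tend to $\pm1/3$. Yet for any fixed $n$, the vectors $(1,1,0,0)$ and $(0,0,1,1)$ produce identical data with probability tending to one.

## 5. Discussion

For covariates generated by a ferromagnetic network, the multivariate design condition needed by $L_1$ regularization follows from a condition on pairs. No restriction on degrees, treewidth, interaction strength or hidden variables is required.

The results have several limitations.

- Theorems 3.2 and 3.3 hold for each fixed $\beta$, and the prediction error is measured on the observed design.
- The tuning parameter depends on $\sigma$, $\delta$ and, logarithmically, $q$. The constants are far too large to guide tuning in practice.
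- We do not claim that the power of $\delta$, the factor $\log^4(eq/\delta)$ or the signal threshold in Theorem 3.3 is optimal.
- For Grace, we show that a sufficiently small smoothing term preserves the guarantee. We do not show that it improves it.

It would be interesting to remove the logarithm from Lemma A.5, since that would give the rate $\sigma^2q\log p/n$ for fixed $\delta$. External fields of both signs, and general totally positive binary distributions, also remain open.

## Appendix: Proofs of Theorems 3.1–3.3

### A.1. The random-cluster representation

Add a vertex $0$, joined to each $u$ by an edge of weight $h_u$, and delete all edges of weight zero. From now on $G=(V,E)$ is this enlarged graph and $\xi$ is its Ising model with no field. We may take $x_u=\xi_u\xi_0$.

A configuration $\omega$ declares each edge open or closed. Write $u\leftrightarrow A$ if an open path, possibly of length zero, joins $u$ to the set $A$. Let $C_A=\{u:u\leftrightarrow A\}$ and $C_a=C_{\{a\}}$. The random-cluster measure is
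$$
\phi(\omega)\propto2^{k(\omega)}\prod_{e\text{ open}}(e^{2J_e}-1),
$$
where $k(\omega)$ is the number of open clusters. Giving independent fair signs to the clusters produces $\xi$ [Edwards and Sokal (1988)]. In this coupling,
$$
E(x_ux_v\mid\omega)=1\{u\leftrightarrow v\}.\tag{A.1}
$$

For $B\subseteq V$, let $\phi_B$ be $\phi$ conditioned on all edges meeting $B$ being closed, and let $E_B$ be its expectation. We use three standard facts [Grimmett (2006), Chapters 2 and 3].

**(F1)** Under each $\phi_B$, increasing functions of $\omega$ are nonnegatively correlated.

**(F2)** The conditional probability that an edge is open, given the states of any set of other edges, is increasing in those states. Consequently, it decreases when further edges are conditioned to be closed, and $\phi_B$ is stochastically decreasing in $B$.

**(F3)** Under $\phi_B$, given $C_Y=W$ and the states of the edges meeting $W$, the remaining edges have law $\phi_{B\cup W}$.

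Throughout, "increasing" and "decreasing" are meant weakly.

### A.2. A maximum principle

**Lemma A.1.** *Fix $Y\subset V$ and $a\notin Y$. Let $g$ be an increasing function on the vertex sets that contain $a$ and avoid $Y$. For $W\supseteq Y$ with $a\notin W$, put $\bar g(W)=E_Wg(C_a)$. Then*
$$
\Phi(B)=E_B\big[\{\bar g(C_Y)-g(C_a)\}\,1\{a\not\leftrightarrow Y\}\big]
$$
*is increasing on the sets $B$ that avoid $Y\cup\{a\}$.*

*Proof.* Let $B\subseteq B'$. We construct four configurations by examining one edge at a time. Each edge is chosen from the history and receives a fresh uniform variable. In each configuration already started, the edge is open if this variable is below its conditional probability of being open, given that configuration's earlier edges. Each configuration then has its prescribed law, conditionally on the history at its start.

1. Start $\omega\sim\phi_B$ and $\omega'\sim\phi_{B'}$. Grow the $\omega'$-cluster $W'$ of $Y$, examining exactly the edges that meet it.
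2. Start $\eta'\sim\phi_{W'}$. Grow the $\omega$-cluster $W$ of $Y$, examining the remaining edges that meet it.
3. Start $\eta\sim\phi_W$ and examine all other edges.

By (F2), $\omega'\le\omega$, so $W'\subseteq W$. Also $\eta\le\eta'$, because $\eta$ is closed on every edge examined before it starts. By (F3), after the first stage the rest of $\omega'$ has law $\phi_{B'\cup W'}$. So (F2) gives $\omega'\le\eta'$ on the edges not meeting $W'$.

By construction,
$$
\Phi(B')=E\big[\{g(C_a(\eta'))-g(C_a(\omega'))\}1\{a\notin W'\}\big],
$$
$$
\Phi(B)=E\big[\{g(C_a(\eta))-g(C_a(\omega))\}1\{a\notin W\}\big].
$$
If $a\notin W$, the first integrand is at least the second, since $\eta\le\eta'$ and $\omega'\le\omega$. If $a\in W\setminus W'$, the first is nonnegative and the second is zero. If $a\in W'$, both vanish. ∎

For an ordered set $A=\{a_1,\dots,a_m\}$ of vertices, define
$$
D_j=\{a_j\not\leftrightarrow\{a_1,\dots,a_{j-1}\}\},\qquad \iota_j=\phi(D_j)>0,\qquad c_j(v)=\phi(v\leftrightarrow a_j\mid D_j).
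$$
We have $c_j(a_j)=1$ and $c_j(a_i)=0$ for $i<j$. So for each $z\notin A$ there are unique numbers $\pi_1,\dots,\pi_m$ with
$$
c_j(z)=\sum_{i=1}^m\pi_i\,c_j(a_i),\qquad j=1,\dots,m.\tag{A.2}
$$

**Lemma A.2.** *All $\pi_i$ are nonnegative, and $\sum_i\pi_i=\phi(z\leftrightarrow A)$.*

Together with the case $j=1$ of (A.2), this gives the random-cluster form of the gluing inequality mentioned in Section 1.

*Proof.* For $B\subseteq V$ put $\ell(B)=1\{z\in B\}-\sum_i\pi_i1\{a_i\in B\}$. Then (A.2) says that
$$
E[\ell(C_{a_j})1_{D_j}]=0\quad\text{for all }j.\tag{A.3}
$$
The clusters $C_{a_j}$ for which $D_j$ occurs partition $C_A$. Hence
$$
\ell(V)=\sum_j\ell(C_{a_j})1_{D_j}+1\{z\not\leftrightarrow A\}.\tag{A.4}
$$
Taking expectations gives the formula for $\sum_i\pi_i$.

We prove by downward induction on $j$ that
$$
E[g(C_{a_j})\,\ell(C_{a_j})1_{D_j}]\ge0\tag{A.5}
$$
for every increasing function $g$ on the sets that contain $a_j$ and avoid $a_1,\dots,a_{j-1}$.

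Assume (A.5) for all larger indices; for $j=m$ nothing is assumed. Write $a=a_j$, $Y=\{a_1,\dots,a_{j-1}\}$ and $D=D_j$. On $D$, identity (A.4) reads
$$
-\ell(C_a)=\ell(C_Y)-\ell(V)+1\{z\not\leftrightarrow A\}+\sum_{i>j}\ell(C_{a_i})1_{D_i}.
$$
Multiply by $F=\{\bar g(C_Y)-g(C_a)\}1_D$ and take expectations. There are three kinds of terms on the right.

- By (F3), $E(F\mid C_Y)=0$. So $\ell(C_Y)-\ell(V)$ contributes zero.
- Given $C_Y=W$ with $a\notin W$, both $F$ and $1\{z\not\leftrightarrow A\}$ are decreasing functions of the remaining edges. By (F1), this term is nonnegative.
- For $i>j$, the cluster $C_{a_i}$ avoids $Y\cup\{a\}$ on $D_i$. By (F3), the $i$th term equals $E[\Phi(C_{a_i})\ell(C_{a_i})1_{D_i}]$. It is nonnegative by Lemma A.1 and the induction hypothesis.

Therefore
$$
E[g(C_a)\ell(C_a)1_D]\ge E[\bar g(C_Y)\ell(C_a)1_D]=E[(\mathcal Pg)(C_a)\ell(C_a)1_D],\tag{A.6}
$$
where $(\mathcal Pg)(B)=E_B\bar g(C_Y)$ and the equality uses (F3). By (F2), $\bar g$ is decreasing and $\mathcal Pg$ is increasing. So (A.6) can be iterated.

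Now $\mathcal P$ is the transition operator of a finite Markov chain that moves from every state to $\{a\}$ with positive probability. Hence $\mathcal P^rg$ converges to a constant as $r\to\infty$. By (A.3), the iterated right side of (A.6) tends to zero. This proves (A.5).

Finally, take $g(B)=-1\{B=\{a_j\}\}$ in (A.5). It gives $\pi_j\,\phi(C_{a_j}=\{a_j\})\ge0$, and this probability is positive. ∎

**Lemma A.3.** *Let $A=\{a_1,\dots,a_m\}$ be an ordered set of covariates and let $s\in[-1,1]^A$. There are $t_1,\dots,t_m\in[-2,2]$ such that*
$$
T=\sum_jt_j\,\iota_j^{-1}1_{D_j}\,x_{a_j}
$$
*satisfies $E(Tx_a)=s_a$ for $a\in A$, and $|E(Tx_z)|\le\phi(z\leftrightarrow A)$ for $z\notin A$. Moreover, $ET^2=\sum_jt_j^2/\iota_j$.*

*Proof.* By (A.1), $E(Tx_v)=\sum_jt_jc_j(v)$. By triangularity there is a unique choice of $t$ for which this equals $s$ on $A$. For $z\notin A$, equation (A.2) then gives $E(Tx_z)=\sum_i\pi_is_{a_i}$, and Lemma A.2 gives the bound.

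The partial sum $\sum_{i<j}t_ic_i$ agrees with $s$ on $a_1,\dots,a_{j-1}$. Let $\pi_i^{(j)}$ be the weights in (A.2) for this smaller set and $z=a_j$. Then
$$
t_j=s_{a_j}-\sum_{i<j}\pi_i^{(j)}s_{a_i},\tag{A.7}
$$
so $|t_j|\le2$. The cross terms in $ET^2$ vanish by (A.1), because $a_i\not\leftrightarrow a_j$ on $D_j$ for $i<j$. ∎

### A.3. Isolating one vertex

To use Lemma A.3 we need an ordering in which no $\iota_j$ is small. For $P\subseteq A\subseteq V$ define
$$
w_A(P)=\frac{\Pr(\xi=-1\text{ on }P,\ \xi=1\text{ on }A\setminus P)}{\Pr(\xi=1\text{ on }A)}.
$$
For disjoint $P,Q\subseteq A$ put
$$
I_A(P,Q)=\log\frac{w_A(P\cup Q)}{w_A(P)\,w_A(Q)}.
$$
We omit $A$ when it is clear, and write $w(ab)$ for $w(\{a,b\})$. Symmetry gives $w(P)=w(A\setminus P)$ and $w(A)=1$. Summing over the spin at $b$ gives
$$
w_{A\setminus b}(P)=\frac{w_A(P)+w_A(P\cup b)}{1+w_A(b)}.\tag{A.8}
$$

**Lemma A.4.** *Let $A$ be a set of at least two covariates, assume* (A2), *and let $b\in A$. Then:*

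(i) $w(b)\le\phi(b\not\leftrightarrow A\setminus b)$;

(ii) $\sum_{a\in A\setminus b}I(a,b)\le2\log\{1/w(b)\}$;

(iii) $0\le I(a,b)\le\log(4/\delta^2)$ *for all $a\in A\setminus b$.*

*Proof.* (i) Let $N$ be the number of clusters meeting $A$. The coupling gives
$$
w(b)=E[2^{-N}1\{b\not\leftrightarrow A\setminus b\}]\big/E[2^{-N}].
$$
Since $2^{-N}$ is increasing and the indicator is decreasing, (F1) applies.

(ii) We first show that for disjoint $P,Q,R\subseteq A$,
$$
w(P)w(Q)w(R)w(P\cup Q\cup R)\ge w(P\cup Q)w(P\cup R)w(Q\cup R).\tag{A.9}
$$
Its zero-temperature limit is the monogamy inequality for minimum cuts [Hayden, Headrick and Maloney (2013)].

Following Ellis and Monroe (1975), take four copies of the model and apply at each vertex the orthogonal map
$$
\chi_u=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\-1&1&1&-1\end{pmatrix}\begin{pmatrix}\xi_u^1\\\xi_u^2\\\xi_u^3\\\xi_u^4\end{pmatrix}.
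$$
The joint weight is proportional to $\exp\{\sum_{u\sim v}J_{uv}\chi_u^T\chi_v\}$, a power series with nonnegative coefficients.

The sixteen values of $\chi_u$ are the eight vectors $\pm2e_i$ and the eight sign vectors whose coordinates have product one. Every monomial has a nonnegative sum over the first eight. It also has a nonnegative sum over the second eight, since it is a character of that group. After summing over the vertices outside $A$, the weight is therefore a power series in $(\chi_u)_{u\in A}$ with nonnegative coefficients.

Set $\chi_u=2e_2$ on $P$, $2e_3$ on $Q$, $2e_4$ on $R$ and $2e_1$ on the rest of $A$. The four copies are then negative, within $A$, on $R$, $Q$, $P$ and $P\cup Q\cup R$. Replacing $2e_4$ by $-2e_4$ cannot increase the series. It changes these four sets to $\emptyset$, $Q\cup R$, $P\cup R$ and $P\cup Q$. This proves (A.9).

Inequality (A.9) says that $I(P,Q\cup R)\ge I(P,Q)+I(P,R)$. So the sum in (ii) is at most $I(b,A\setminus b)=2\log\{1/w(b)\}$.

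(iii) The lower bound is the FKG inequality for $\xi_a$ and $\xi_b$, given that the other spins in $A$ equal one. For the upper bound we show that deleting a third vertex $z$ from $A$ does not decrease $I(a,b)$. Put $r=e^{I(a,b)}$. By (A.8), we need
$$
\{w(ab)+w(abz)\}\{1+w(z)\}\ge r\{w(a)+w(az)\}\{w(b)+w(bz)\}.
$$
We have $w(ab)=rw(a)w(b)$, and (A.9) gives
$$
w(abz)w(z)\ge r\,w(az)w(bz).\tag{A.10}
$$
It remains to show $\alpha_1+\alpha_2\ge\alpha_3+\alpha_4$, where
$$
\alpha_1=w(abz),\quad\alpha_2=w(ab)w(z),\quad\alpha_3=rw(a)w(bz),\quad\alpha_4=rw(az)w(b).
$$
By (A.10), $\alpha_1\alpha_2\ge\alpha_3\alpha_4$. By (A.10) and $I(a,z),I(b,z)\ge0$, we also have $\alpha_1\ge\max(\alpha_3,\alpha_4)$. Thus
$$
\alpha_1(\alpha_1+\alpha_2-\alpha_3-\alpha_4)\ge(\alpha_1-\alpha_3)(\alpha_1-\alpha_4)\ge0.
$$

We may therefore delete vertices until $A=\{a,b\}$. In that case $w(ab)=1$ and
$$
w(a)=w(b)=\frac{1-\Sigma_{ab}}{1+\Sigma_{ab}}\ge\frac\delta2,\tag{A.11}
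$$
which gives the bound. ∎

**Lemma A.5.** *Under* (A2), *every set of $m$ covariates can be ordered so that*
$$
\iota_j\ge\tau_m:=\frac{\delta^2}{220\log^{4/3}(em)}\qquad\text{for all }j.
$$

*Proof.* It suffices to show that every set $A$ of $m\ge2$ covariates has an element $b$ with $w_A(b)\ge\tau_m$. By Lemma A.4(i), we can then place $b$ last and order the rest recursively, since $\tau_m$ decreases in $m$ and $\iota_1=1$.

Suppose instead that $w_A(a)<\tau_m$ for all $a\in A$. Put
$$
\nu=\log(em),\qquad R=4/\delta^2,\qquad M=20\nu^{4/3}.
$$
Repeatedly delete from the current set $B$ a vertex $b$ with the largest $w_B(b)$, until two vertices remain. We claim that
$$
U(B)=\sum_{a\in B}w_B(a)^\nu
$$
never increases.

Suppose it has not increased so far. Then
$$
w_B(b)\le U(A)^{1/\nu}\le e\tau_m\le\frac1{RM}.\tag{A.12}
$$
By (A.8), for $a\in B\setminus b$,
$$
w_{B\setminus b}(a)=w_B(a)\,\frac{1+w_B(b)e^{I_B(a,b)}}{1+w_B(b)}\le w_B(a)(1+d_a),\qquad d_a=w_B(b)\{e^{I_B(a,b)}-1\}\ge0.
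$$
Convexity gives $e^I-1\le RI/\log R$ for $0\le I\le\log R$. Apply Lemma A.4(ii) and (iii), then (A.12) and the monotonicity of $w\log(1/w)$ on $(0,1/e)$. This yields
$$
\sum_ad_a\le\frac{2R}{\log R}\,w_B(b)\log\frac1{w_B(b)}\le\frac{2(1+\log M)}M\le\frac1{2\nu}.
$$
Here we used $\log R\ge1$ and $1+\log M\le4+4\log\nu^{1/3}\le4\nu^{1/3}$.

Since $w_B(a)\le w_B(b)$, it follows that
$$
U(B\setminus b)-U(B)\le w_B(b)^\nu\Big\{\sum_a(e^{\nu d_a}-1)-1\Big\}\le w_B(b)^\nu(e^{1/2}-2)<0.
$$
This proves the claim. Hence (A.12) also holds when two vertices remain, which contradicts (A.11). ∎

### A.4. The population certificate and the proof of Theorem 3.1

Put $\gamma=\tau/4$ and $K=9q/\tau$.

**Lemma A.6.** *Assume* (A2). *For every set $S$ of $q$ covariates and every $s\in[-1,1]^S$, there is a random variable $T=T(x,\omega)$ with*
$$
E(Tx_S)=s,\qquad\|E(Tx_{S^c})\|_\infty\le1-\gamma,\qquad ET^2\le K,\qquad|T|\le K.
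$$

*Proof.* If $m\le3q/\tau$, then $\log(em)\le14\log(eq/\delta)$. Since $220\cdot14^{4/3}<10^4$, we have $\tau_m\ge\tau$ for all such $m$.

Let $Z$ be the set of covariates $z\notin S$ with $\phi(z\not\leftrightarrow S)<\tau/2$. We claim that $|Z|\le2q/\tau$. Otherwise, choose $Z'\subseteq Z$ of size $m=\lfloor2q/\tau\rfloor+1$ and order it by Lemma A.5. The expected number of clusters meeting $Z'$ is $\sum_j\iota_j\ge\tau m$. At most $q$ of these clusters meet $S$, and each of the others contains some $z\in Z'$ with $z\not\leftrightarrow S$. So $\tau m\le q+\tau m/2$, a contradiction.

Thus $|S\cup Z|\le3q/\tau$. Apply Lemmas A.3 and A.5 twice. Let $T_1$ correspond to the values $s$ on $S$. Let $T_2$ correspond to the values $s$ on $S$ and $0$ on $Z$. Then
$$
ET_1^2\le\frac{4q}\tau,\quad|T_1|\le\frac{2q}\tau,\qquad ET_2^2\le\frac{12q}{\tau^2},\quad|T_2|\le\frac{6q}{\tau^2}.
$$

Set $T=(1-\tau)T_1+\tau T_2$. Then $E(Tx_S)=s$ and $|T|\le8q/\tau$. Also
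$$
(ET^2)^{1/2}\le2\sqrt{q/\tau}+\sqrt{12q}\le3\sqrt{q/\tau}.
$$
For $z\in Z$ we have $|E(Tx_z)|\le1-\tau$. For every other $z\notin S$,
$$
|E(Tx_z)|\le(1-\tau)(1-\tau/2)+\tau\le1-\tau/4.\qquad∎
$$

*Proof of Theorem 3.1.* (a) Take $s=\operatorname{sign}(v_S)$ in Lemma A.6. Then
$$
\|v_S\|_1=E(T\,x^Tv)-v_{S^c}^TE(Tx_{S^c}),
$$
and the Cauchy–Schwarz inequality gives (3.1).

(b) The matrix $\Sigma$ is invertible because $x$ has full support. Projecting $T$ on the span of $x_A$ shows that
$$
E(Tx_A)=s\quad\Longrightarrow\quad s^T\Sigma_{AA}^{-1}s\le ET^2.\tag{A.13}
$$
Order all the covariates with $a_1=u$ and with $\rho_j=\Sigma_{ua_j}$ decreasing in $j$. Apply Lemma A.3 with $s=e_u$. By (A.7) and (A.13),
$$
(\Sigma^{-1})_{uu}\le1+\sum_{j\ge2}(\pi_1^{(j)})^2/\iota_j.
$$
Since $c_1(a_i)=\rho_i$, equation (A.2) gives $\rho_j=\sum_{i<j}\pi_i^{(j)}\rho_i$. By Lemma A.2, this implies both $\pi_1^{(j)}\le\rho_j$ and
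$$
\rho_j\ge\pi_1^{(j)}+\rho_j\big(1-\iota_j-\pi_1^{(j)}\big).
$$
The latter says that $\pi_1^{(j)}/\iota_j\le\rho_j/(1-\rho_j)$. Multiplying the two bounds proves (3.2). ∎

### A.5. The sample certificate

Write $\|v\|_n=\|Xv\|_2/\sqrt n$. The next proof uses the batchwise correction, or golfing, method of Gross (2011) and Candès and Plan (2011).

**Lemma A.7.** *Assume* (A1), (A2) *and $n\ge c_1q_*\log p$, with $c_1$ a sufficiently large absolute constant. Fix $s\in[-1,1]^S$. With probability at least $1-p^{-4}$, the matrix $X_S$ has full column rank and*
$$
|s^Tv_S|\le3\sqrt K\,\|v\|_n+(1-\gamma/2)\|v_{S^c}\|_1\qquad\text{for all }v\in\mathbb R^p.\tag{A.14}
$$

*Proof.* For (A.14) it suffices to find $f\in\mathbb R^n$ with
$$
X_S^Tf/n=s,\qquad\|X_{S^c}^Tf/n\|_\infty\le1-\gamma/2,\qquad\|f\|_2\le3\sqrt{Kn}.
$$
Generate each row $x^{(i)}$ together with its configuration $\omega^{(i)}$, independently over $i$.

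*One batch.* Let $T$ be as in Lemma A.6 and let $0<\theta\le1/2$. For $N$ independent rows, the inequalities of Bernstein and Chernoff give
$$
\Big\|\frac1N\sum_iT_ix^{(i)}-E(Tx)\Big\|_\infty\le\theta,\qquad\frac1N\sum_iT_i^2\le2K,\tag{A.15}
$$
except with probability at most $(2p+1)\exp\{-N\theta^2/(3K)\}$.

*Successive batches.* Let $\eta=\gamma/10$, and let $H$ be the least integer with $4^H\ge2K$. Then $H\le16\log(eq/\delta)\le1/\tau$. Take disjoint batches of sizes $n_0=\lceil n/2\rceil$ and $n_1=\dots=n_H=\lfloor n/(2H)\rfloor\ge n/(4H)$. Put $b_0=1$ and $b_j=\eta2^{1-j}$ for $j\ge1$.

Start with $r_0=s$. Given $r_j$ with $\|r_j\|_\infty\le b_j$, take $T$ from Lemma A.6 for the vector $r_j/b_j$. Set $f_i=(n/n_j)b_jT_i$ on batch $j$, and let
$$
r_{j+1}=r_j-\frac1n\sum_{i\in\text{batch }j}f_ix_S^{(i)}.
$$
Set $f_i=0$ on unused rows.

Conditionally on the earlier batches, apply (A.15) with $\theta=\eta$ for $j=0$ and with $\theta=1/2$ for $j\ge1$. It gives $\|r_{j+1}\|_\infty\le b_{j+1}$. For an absolute constant $c>0$, the exponent $N\theta^2/(3K)$ is at least $cn\tau^3/q$ for $j=0$, and at least $cHn\tau^3/q$ for $j\ge1$. So all batches succeed with probability at least $1-p^{-4}/2$ when $c_1$ is large. In that case,
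$$
\|X_{S^c}^Tf/n\|_\infty\le1-\gamma+\eta+\tfrac32\sum_{j\ge1}b_j\le1-\gamma+4\eta,
$$
$$
\|f\|_2^2/n\le2K\Big(2+4H\sum_{j\ge1}b_j^2\Big)\le5K.
$$

*Exact correction.* Lemma A.6 and (A.13) give $r^T\Sigma_{SS}^{-1}r\le K\|r\|_\infty^2$ for every $r\in\mathbb R^S$. In particular, $x_S^T\Sigma_{SS}^{-1}x_S\le K$ always.

We use the matrix Chernoff inequality [Tropp (2012), Theorem 1.1] in the following form. An average of $n$ independent positive semidefinite $q\times q$ matrices with mean $I$ and norm at most $K$ is at least $I/2$, except with probability at most $qe^{-n/(8K)}$. Hence $\hat\Sigma=X_S^TX_S/n\succeq\Sigma_{SS}/2$ with probability at least $1-p^{-4}/2$, and then $X_S$ has full column rank.

Put $f'=X_S\hat\Sigma^{-1}r_{H+1}$. Then $X_S^T(f+f')/n=s$, and
$$
\|f'\|_2^2/n=r_{H+1}^T\hat\Sigma^{-1}r_{H+1}\le2K\eta^24^{-H}\le\eta^2.
$$
Every column of $X$ has norm $\sqrt n$, so $\|X^Tf'/n\|_\infty\le\eta$. Since $5\eta=\gamma/2$, the vector $f+f'$ has all three required properties. ∎

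### A.6. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Let $\Delta=\hat\beta-\beta$ and $\lambda'=(1+\gamma/8)\lambda_1$. By (3.3), $\lambda_2\|L\beta\|_\infty\le\gamma\lambda_1/8$. So the nonrandom vector
$$
s=\{\lambda_1\operatorname{sign}(\beta_S)+\lambda_2(L\beta)_S\}/\lambda'
$$
lies in $[-1,1]^S$. Apply Lemma A.7 to this $s$ and to each $e_a$ with $a\in S$.

Let $\Pi$ be the projection on the span of the columns of $X_S$, and put $\lambda_0=\sigma\sqrt{8\log p/n}$. By (3.3), $\lambda_0\le\gamma\lambda_1/8$. Given $X$, Gaussian tail bounds show that
$$
\|X^T(I-\Pi)\varepsilon\|_\infty/n\le\lambda_0,\qquad\|\Pi\varepsilon\|_2/\sqrt n\le2\sqrt q\,\lambda_0,
$$
except with probability at most $p^{-3}+p^{-4}$. The total failure probability is at most $(2p+2)p^{-4}\le1/p$. On the remaining event,
$$
\varepsilon^TX\Delta/n\le\lambda_1\sqrt K\,\|\Delta\|_n+(\gamma\lambda_1/8)\|\Delta_{S^c}\|_1.
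$$

Let $\operatorname{pen}$ denote the penalty in (2.3). Convexity and (A.14) give
$$
\begin{aligned}
\operatorname{pen}(\hat\beta)-\operatorname{pen}(\beta)&\ge\lambda's^T\Delta_S+(1-\gamma/8)\lambda_1\|\Delta_{S^c}\|_1\\
&\ge-4\lambda_1\sqrt K\,\|\Delta\|_n+(\gamma\lambda_1/4)\|\Delta_{S^c}\|_1.
\end{aligned}
$$
Comparing the objective at $\hat\beta$ and at $\beta$ now yields
$$
\tfrac12\|\Delta\|_n^2+(\gamma\lambda_1/8)\|\Delta_{S^c}\|_1\le5\lambda_1\sqrt K\,\|\Delta\|_n.
$$
Hence
$$
\|\Delta\|_n^2\le100\lambda_1^2K=\frac{900\lambda_1^2q}\tau,\qquad\|\Delta_{S^c}\|_1\le\frac{100\lambda_1K}\gamma=\frac{3600\lambda_1q}{\tau^2}.
$$
For $a\in S$, inequality (A.14) with $s=e_a$ gives
$$
|\Delta_a|\le30\lambda_1K+\|\Delta_{S^c}\|_1\le4000\lambda_1q/\tau^2.\qquad∎
$$

*Proof of Theorem 3.3.* Part (a) follows from the bound $\|\hat\beta-\beta\|_\infty\le t$ in (3.4).

For part (b), apply Lemma A.7 with $s=\operatorname{sign}(\beta_S)$. If $X\Delta=0$, then
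$$
\|\beta+\Delta\|_1-\|\beta\|_1\ge s^T\Delta_S+\|\Delta_{S^c}\|_1\ge(\gamma/2)\|\Delta_{S^c}\|_1.
$$
So any minimizer has $\Delta_{S^c}=0$. Since $X_S$ has full column rank, $\Delta_S=0$ as well. ∎
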